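\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}{Remark}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\begin{frontmatter}

\title{Minimax Rates for Time-varying Coefficients in Linear Differential Equation Models with Noisy Covariates and Known Nonregular Bounded Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study pointwise estimation of time-varying coefficients in a linear differential equation from $m$ experiments observed at $n$ common random times. The state and the covariates carry bounded errors with a known nonregular distribution. For coefficients of smoothness $s\ge2$, covariates of smoothness $\alpha\le s+1$, a nondegenerate Gram matrix and $m$ up to a specified power of $n$, we prove a minimax lower bound with three terms. It is attained up to a constant factor for uniform errors, and for the other distributions considered when $\alpha\ge1$ or $m$ is bounded. For uniform errors, $s=\alpha=3$ and $m\le n^{3/4}$, the minimax mean squared error has order $(mn)^{-6/5}+(mn^{23/12})^{-2/3}$, and noise in the covariates leaves the rate unchanged exactly when $m=O(n^{7/48})$. The lower bound rests on a van Trees inequality for errors with infinite Fisher information.
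\end{abstract}

\begin{keyword}
differential equation\sep measurement error\sep minimax lower bound\sep nonregular errors\sep varying-coefficient models.
\end{keyword}

\end{frontmatter}

\section{Introduction}

The coefficients of an ordinary differential equation (ODE) often drift over time and have to be recovered from noisy trajectories. A basic model for $m$ experiments sharing the same dynamics is
\begin{equation}\label{eqn:ode}
X_{1l}'(t)=\bb(t)^T\bX_l(t),\qquad t\in[0,1],\quad 1\le l\le m,
\end{equation}
where $\bb=(\beta_1,\ldots,\beta_p)^T$ and $\bX_l=(X_{1l},\ldots,X_{pl})^T$. We call $X_{1l}$ the state and $X_{2l},\ldots,X_{pl}$ the covariates. All of them are measured with error:
\begin{equation}\label{eqn:error}
Y_{dli}=X_{dl}(t_i)+\epsilon_{dli},\qquad 1\le d\le p,\quad 1\le l\le m,\quad 1\le i\le n.
\end{equation}

The two-step method of \cite{varah82} smooths each curve and then fits the equation to the smoothed curves. \cite{chenwu08} analyzed it for time-varying coefficients with error-free covariates, and \cite{xue10} studied sieve least squares. \cite{lian09}, later published as \cite{honglian12}, took up the noisy covariates in (\ref{eqn:error}), allowing any centered error distribution with four moments. For three times differentiable functions and fixed $m$, the bias and variance stated in the 2009 version give a mean squared error of order $1/n$. Two questions remain. What is the best possible accuracy, and how much of it is lost to the noise in the covariates? The ODE lower bounds of \cite{schotz24} concern autonomous vector fields and do not address them.

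The answers depend on the error distribution. Bounded errors whose density does not vanish quickly at the endpoints allow faster estimation than Gaussian errors \citep{ih81}. This is well understood for a single regression curve \citep{hall09,jirak14}. For one-sided errors, \cite{reiss17} found the rate $n^{-(\alpha+1/2)/(\alpha+1)}$ for linear functionals of a curve of smoothness $\alpha\le1$; this is the closest work to ours. In system identification, \cite{zeng25} proved that bounded process noise gives the optimal rate $1/n$ for a constant coefficient matrix when the states are observed exactly.

We know of no such result for (\ref{eqn:ode})--(\ref{eqn:error}). Suppose the errors are uniform on $[-1,1]$, the coefficients have smoothness $s\ge2$, the covariates have smoothness $\alpha\le s+1$, the Gram matrix of the experiments is nondegenerate, and $2\le p\le m\le n^{\alpha/(\alpha+1)}$. We show that the minimax mean squared error for $\bb(t_0)$ has exact order
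\begin{equation}\label{eqn:uniform}
(mn)^{-\frac{2s}{s+2}}+\Big(mn^{\frac{2\alpha+1}{\alpha+1}}\Big)^{-\frac{2s}{2s+1}}+\Big(mn^{\frac{6\alpha+5}{3\alpha+3}}\Big)^{-\frac{2s}{2s+3}}.
\end{equation}
Each term dominates for some $(s,\alpha,m)$. The first is the nonregular rate for a derivative. The second is a localized form of the rate of \cite{reiss17}. The third arises because the equation integrates the uncertainty about a covariate into uncertainty about the state, and we know of no earlier counterpart. We also find the exact threshold on $m$ beyond which noisy covariates change the rate. The lower bound extends to densities that vanish at the endpoints like a power less than one, and the other results extend to them when $\alpha\ge1$ or $m$ is bounded.

The usual lower bound arguments for nonregular regression treat short time intervals as independent experiments. Here the equation links all the intervals. We deal with this by an inequality that bounds the Bayes risk in terms of a Gaussian model with random error variances.

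\section{Asymptotic minimax risk}

For $r>0$, let $\|g\|_r$ be the largest of the supremum norms of $g,\ldots,g^{(q)}$ and the $(r-q)$-H\"older constant of $g^{(q)}$, where $q=\lceil r\rceil-1$. Assumptions (i)--(iv) below are in force throughout. Assumption (v) is needed only for upper bounds.
\begin{enumerate}
\item[(i)] The errors are independent with known density $\varphi(x)=(1-x^2)^{\gamma-1}\varphi_0(x)$ on $(-1,1)$. Here $1\le\gamma<2$, and $\varphi_0$ is even, positive and infinitely differentiable on $[-1,1]$.
\item[(ii)] The times $t_i$ are independent of each other and of the errors, with a density $f$ that is positive and continuously differentiable on $[0,1]$. Only bounds on $1/f$ and $|f'|$ need be known.
\item[(iii)] We have $p\ge2$, $s\ge2$ and $0<\alpha\le s+1$. The parameter set $\Theta$ consists of the solutions of (\ref{eqn:ode}) with $\|\beta_d\|_s\le L$ for all $d$, $\|X_{dl}\|_\alpha\le L$ for $d\ge2$, $|X_{1l}(0)|\le L$, and
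\[\Gamma(t):=\frac1m\sum_{l=1}^m\bX_l(t)\bX_l(t)^T\succeq\kappa I_p,\qquad t\in[0,1].\]
Here $L\ge2$, and $0<\kappa\le\kappa_0$ for a constant $\kappa_0$ depending only on $p$.
\item[(iv)] $p\le m\le n^{\alpha\gamma/(\alpha\gamma+1)}$.
\item[(v)] Either $\gamma=1$, or $\alpha\ge1$, or $m$ is bounded.
\end{enumerate}
Uniform and symmetrically truncated normal errors have $\gamma=1$, and the semicircle law has $\gamma=3/2$. We take $n$ large. The letters $c,C$ denote positive constants that do not depend on $m$, $n$ or the element of $\Theta$. Gronwall's inequality and differentiation of (\ref{eqn:ode}) give $\|X_{1l}\|_{\min(\alpha,s)+1}\le C$, so $\|X_{1l}\|_\alpha\le C$ as well.

For a fixed $t_0\in(0,1)$, our object is
\[\cR=\inf_{\hat\bb}\sup_\Theta E|\hat\bb-\bb(t_0)|^2.\]
It will be described by two lengths $\delta,\Lambda$ and two amplitudes $\eta,\zeta$:
\[\delta=n^{-\frac1{\alpha\gamma+1}},\qquad\eta=\delta^\alpha,\qquad\Lambda=\delta^{\frac{2-\gamma}{2+\gamma}},\qquad\zeta=\delta^{\alpha+\frac2{2+\gamma}}.\]
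They satisfy
\begin{equation}\label{eqn:scales}
n\delta\eta^\gamma=n\Lambda\zeta^\gamma=1,\qquad\zeta^2=\eta^2\delta\Lambda,\qquad m\le\eta^{-\gamma}.
\end{equation}
Informally, a covariate can be determined to within $\eta$ on each interval of length $\delta$. Over a time $\Lambda$ the integral of these errors, a random walk, reaches size $\zeta$. This is also the accuracy with which $n\Lambda$ observations locate the state. Define three bandwidths by
\begin{equation}\label{eqn:bandwidths}
\begin{gathered}
h_1^{\gamma(s+1)+1}=\frac1{mn},\qquad h_2^{2s+1}=\frac{\eta^{2-\gamma}}{mn}=\frac{\eta^2\delta}m,\\
h_3^{2s+3}=\frac{\zeta^{2-\gamma}}{mn}=\frac{\zeta^2\Lambda}m.
\end{gathered}
\end{equation}
For $\gamma=1$, the sum $h_1^{2s}+h_2^{2s}+h_3^{2s}$ is (\ref{eqn:uniform}).

Lemmas \ref{lem:errors}--\ref{lem:Q} prepare the lower bound, and Lemmas \ref{lem:T}--\ref{lem:refine} construct the estimator. We begin with elementary facts about the errors.

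\begin{lem}\label{lem:errors}
The squared Hellinger distance between $\varphi$ and $\varphi(\cdot-u)$ is at most $C|u|^\gamma$. Let $\rho_{(1)}\le\cdots\le\rho_{(N)}$ be the ordered values of $1-\epsilon_i^2$ for $N\ge3$ independent errors. Then for $0<\omega\le1/2$,
\[E\sum_{k\ge3}\rho_{(k)}^{-2}\le CN^{2/\gamma},\quad E\rho_{(2)}^{-1}\le CN^{1/\gamma},\quad E\frac1{\rho_{(2)}^2+\omega^2}\le CN^{2/\gamma}\log\frac1\omega.\]
\end{lem}
\textit{Proof.} Points within $2|u|$ of $\pm1$ contribute at most $C|u|^\gamma$ to the Hellinger integral. For small $u$ the others contribute at most $Cu^2\int_{|u|}^1x^{\gamma-3}dx\le C|u|^\gamma$.

Since $P(1-\epsilon^2\le x)\le Cx^\gamma$, the variable $\rho_{(k)}$ stochastically dominates $cU_{(k)}^{1/\gamma}$, where $U_{(k)}$ is a uniform order statistic. The beta integral gives $EU_{(k)}^{-\nu}\le C(N/k)^\nu$ for $k>\nu$. Taking $\nu=2/\gamma\in(1,2]$ and $\nu=1/\gamma$ proves the first two bounds. The third follows by integrating $P(\rho_{(2)}\le x)\le\min(1,CNx^\gamma)^2\le CN^{2/\gamma}x^2$. $\Box$

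The next lemma is our main tool. It is a version of the van Trees inequality \citep{gill95} in which an error $\epsilon_i$ acts like a Gaussian error with standard deviation $1-\epsilon_i^2$. A different extension to irregular models is given by \cite{takatsu24}. Writing a score as a divergence, and the identity (\ref{eqn:div}) below, are standard devices of Malliavin calculus \citep{gobet01,nualart06}.

\begin{lem}\label{lem:vt}
Let $\theta,\xi_1,\ldots,\xi_k$ have density $\pi(x)\propto(1-x^2)^4$ on $[-1,1]$, let $\epsilon_1,\ldots,\epsilon_N$ have density $\varphi$, and let all be independent. Suppose $Y=\mathbf a(\theta)+A(\theta)\xi+\epsilon$, where $\mathbf a$ and $A$ are smooth and $AA^T$ is invertible on $[-1,1]$. Put
\[\rho_i=1-\epsilon_i^2,\quad D=\mathrm{diag}(\rho_i^2),\quad F=\mathbf a'(\theta)+A'(\theta)\xi,\quad Q=F^T(AA^T+D)^{-1}F.\]
Then every estimator satisfies $E(\hat\theta(Y)-\theta)^2\ge c/(1+EQ)$, where $c$ depends only on $\varphi$.
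\end{lem}
\textit{Proof.} By approximation in $L^2$ we may take $\hat\theta$ smooth. Let
\[\Sigma=AA^T+D,\qquad z=\Sigma^{-1}F,\qquad v=A^Tz,\qquad w=Dz.\]
Then $Av+w=F$ and $Q=|v|^2+\sum_iw_i^2/\rho_i^2$. Regard $\mathcal U=(v,w)$ as a vector field in the variables $(\xi,\epsilon)$, whose joint density we call $P$, and put $\mathcal S=-\mathrm{div}(P\mathcal U)/P$. The field is smooth on the closed cube, $w_i$ vanishes to second order at $\epsilon_i=\pm1$, and $P$ vanishes to fourth order at $\xi_j=\pm1$. Hence the integrations by parts below have no boundary terms.

Since $Av+w=F$, we have $(\partial_\theta-\mathcal U\cdot\nabla)(\theta-\hat\theta(Y))=1$. Integrating by parts,
\[1=E\big[(\hat\theta(Y)-\theta)\{\pi'(\theta)/\pi(\theta)+\mathcal S\}\big].\]
By the Cauchy--Schwarz inequality it suffices to prove $E\mathcal S^2\le C\,EQ$. Let $J$ be the Jacobian matrix of $\mathcal U$. Two more integrations by parts, and the product form of $P$, give
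\begin{equation}\label{eqn:div}
E\mathcal S^2=E[\mathcal U\cdot\nabla\mathcal S]=E\Big[-\sum_j\mathcal U_j^2\,\partial_j^2\log P+\mathrm{tr}(J^2)\Big].
\end{equation}

We have $|(\log\varphi)''(\epsilon_i)|\le C\rho_i^{-2}$, so the $\epsilon$-coordinates contribute at most $CQ$ to the sum. Given $(\theta,\epsilon)$, each $v_j$ is affine in $\xi$. The function $(\log\pi)''$ is even and $\pi$-integrable. Expanding the square therefore gives $E[v_j^2|(\log\pi)''(\xi_j)|]\le CEv_j^2$, and the $\xi$-coordinates contribute at most $C\,EQ$.

For the trace, let $O=\mathrm{diag}(I_k,D^{1/2})$. Then $\mathrm{tr}(J^2)=\mathrm{tr}\{(O^{-1}JO)^2\}$ is at most the sum of the squared column norms of $O^{-1}JO$. Define $\Pi y=(A^T\Sigma^{-1}y,\,D^{1/2}\Sigma^{-1}y)$, so that $|\Pi y|^2=y^T\Sigma^{-1}y\le y^TD^{-1}y$. Write $\mathbf e_j$ for the unit vectors.

The column for $\xi_j$ is $\Pi A'\mathbf e_j$. These columns contribute $\mathrm{tr}(A'^T\Sigma^{-1}A')\le CE(Q\mid\theta,\epsilon)$. The column for $\epsilon_i$ is
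\[\rho_i\{(0,D^{-1/2}y)-\Pi y\},\qquad y=(\partial D/\partial\epsilon_i)z=-4\epsilon_i\rho_iz_i\mathbf e_i,\]
and has norm at most $8\rho_i|z_i|$. These columns contribute at most $64z^TDz\le64Q$. $\Box$

We now describe the submodel used for the lower bound. Fix smooth functions $\Psi$ and $\psi$, compactly supported in $(-1/2,1/2)$ and $(0,1)$ respectively, with $\Psi(0)=1$, $\int\Psi=0$, $\psi\ge0$ and $\psi\not\equiv0$. Put $\psi_r(x)=x^r\psi(x)$. Call the intervals $[j\delta,(j+1)\delta)\subset[0,1]$ \emph{cells}. For a bandwidth $h\to0$ and an array $v=(v_{jr})$, let
\[B(t)=c_0h^s\Psi\Big(\frac{t-t_0}h\Big),\qquad V_v(t)=c_0\eta\sum_j\sum_{r=0}^4v_{jr}\psi_r(t/\delta-j).\]
For $\theta\in[-1,1]$ and arrays $\xi_l$ with entries in $[-1,1]$, take $\beta_d=0$ for $d\ne2$ and
\begin{equation}\label{eqn:submodel}
\beta_2=1+\theta B,\qquad X_{2l}=1+V_{\xi_l},\qquad X_{1l}(t)=X_{1l}(0)+\int_0^t\beta_2X_{2l}.
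\end{equation}
The other covariates are constant in time, and $(X_{1l}(0),X_{3l},\ldots,X_{pl})$ runs cyclically through the origin and the unit vectors of $\mathbb R^{p-1}$.

When $\theta=0$ and $\xi_l=0$, any $p$ consecutive vectors $\bX_l(t)$ are linearly independent for every $t$. Thus $\Gamma(t)\succeq2\kappa_0I_p$ for a constant $\kappa_0=\kappa_0(p)>0$, which is the constant in (iii). The perturbations tend to zero uniformly, and $\|B\|_s,\|V_{\xi_l}\|_\alpha\le Cc_0$. So the submodel lies in $\Theta$ for a small fixed $c_0$.

Call the design \emph{regular} if every interval $S\subset[0,1]$ of length at least $\min(\delta,n^{-1/2})$ contains between $cn|S|$ and $Cn|S|$ time points. By Chernoff's bound this has probability tending to one. Consider one experiment and drop its index $l$. Put $\omega=n^{-3}$, $\rho_{di}=1-\epsilon_{di}^2$ and $U_v(t)=\int_0^t\beta_2V_v$. For a function $F$ define the nonnegative quadratic form
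\begin{equation}\label{eqn:Q}
Q(F)=\min_v\bigg\{|v|^2+\sum_{i=1}^n\frac{V_v(t_i)^2}{\rho_{2i}^2+\omega^2}+\sum_{i=1}^n\frac{(F(t_i)-U_v(t_i))^2}{\rho_{1i}^2+\omega^2}\bigg\}.
\end{equation}
It measures how well a change $F$ in the state can be imitated by a change in the covariate.

\begin{lem}\label{lem:Q}
Fix $\theta$ and a regular design. Let $S$ be an interval of length at least $n^{-1/2}$ inside a fixed compact subset of $(0,1)$. Then
\begin{align*}
(a)\quad&E\sup\{Q(F):|F|\le1_S\}\le C|S|/(\zeta^2\Lambda),\\
(b)\quad&E\sup\{Q(F):F\text{ Lipschitz},\ F(0)=0,\ |F'|\le1_S\}\le C|S|/(\eta^2\delta).
\end{align*}
\end{lem}
\textit{Proof.} We first show how to prescribe the increment $u_j$ of $U_v$ over each cell $j$. Let $x',x''$ be the rescaled positions of the two time points in the cell with the smallest $\rho_{2i}$. On that cell take $V_v$ proportional to $\psi(x)(x-x')^2(x-x'')^2$. This function is nonnegative, vanishes at both points, and has integral bounded below uniformly in $x',x''$. So the increment $u_j$ is obtained with coefficients at most $C|u_j|/(\eta\delta)$, and $U_v$ is monotone on the cell. The first two terms in (\ref{eqn:Q}) are then at most
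\begin{equation}\label{eqn:cost}
(\eta\delta)^{-2}\sum_jH_ju_j^2,\qquad H_j=C\Big(1+\eta^2\sum\rho_{2i}^{-2}\Big),
\end{equation}
where the inner sum is over the remaining points of cell $j$. The $H_j$ depend only on the covariate errors, and $EH_j\le C$ by Lemma \ref{lem:errors} and (\ref{eqn:scales}).

(a) Group the cells into \emph{blocks} of $M=\lceil\Lambda/\delta\rceil$ cells. Note that $M$ grows like a power of $n$. A \emph{tent} of radius $R\le M$ at a cell is the function $U_v$ above with increments $1/R$ on the $R$ preceding cells and $-1/R$ on the $R$ following cells. It takes values in $[0,1]$, equals one on the central cell, and vanishes outside these $2R+1$ cells. By (\ref{eqn:scales}), its cost (\ref{eqn:cost}) has expectation at most $C\zeta^{-2}M/R$.

Suppose first that $F$ vanishes outside $S\cap I$ for a block $I$. Let $\tilde I$ be the union of $I$ and its two neighbors. It contains $N\asymp n\Lambda=\zeta^{-\gamma}$ time points. List them as $\tau_1,\tau_2,\ldots$ in increasing order of $\rho_{1i}$, with values $\rho_{(1)},\rho_{(2)},\ldots$. This ordering is a uniform random permutation, independent of the values and of the covariate errors. Put $\chi_k=1\{\tau_k\in S\cap I\}$ and $\pi_I=E\chi_k$. Let $r<3M$ be the distance between the indices of the cells containing $\tau_1$ and $\tau_2$. Given either $\tau_1$ or $\tau_2$, each value of $r$ has probability at most $C/M$.

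If $r\ge2$ and $\rho_{(2)}^2\le\zeta^2r/M$, place tents of radius $\min(r-1,M)\ge r/3$ at these two cells, with coefficients $F(\tau_1)$ and $F(\tau_2)$. Their sum $U_v$ agrees with $F$ at both points. Otherwise use one tent of radius $M$ at the cell of $\tau_1$, with coefficient $F(\tau_1)$. In either case $U_v$ vanishes outside $\tilde I$, and $|F-U_v|(\tau_k)\le\chi_1+\chi_2+\chi_k$ for every $k$.

Take the supremum over $F$ of the expression in braces in (\ref{eqn:Q}), and average over the covariate errors. The result is at most
\[C(\chi_1+\chi_2)(\zeta^{-2}+Z)+C\sum_{k\ge3}(\chi_1+\chi_2+\chi_k)\rho_{(k)}^{-2}.\]
Here $Z=(\rho_{(2)}^2+\omega^2)^{-1}$ if $r\le1$, while for $r\ge2$
\[Z=\min\{\zeta^{-2}M/r,\ \rho_{(2)}^{-2}\}\le\zeta^{-1}\rho_{(2)}^{-1}(M/r)^{1/2}.\]
We have $M^{-1}\sum_{r=1}^{3M}(M/r)^{1/2}\le C$. By independence and Lemma \ref{lem:errors}, the expectation of the whole bound is at most $C\pi_I\zeta^{-2}(1+M^{-1}\log n)\le C\pi_I\zeta^{-2}$.

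For general $F$, write $F=F_0+F_1+F_2$ according to the block index modulo three. Within each class the sets $\tilde I$ are disjoint, so the bounds add. Now (a) follows from $Q(F)\le3\sum_kQ(F_k)$ and $\sum_I\pi_I\le C|S|/\Lambda$.

(b) Let $u_j$ be the increment of $F$ over cell $j$. Then $|u_j|$ is at most the length of the part of $S$ in that cell, and the squares of these lengths sum to at most $\delta|S|$. So the supremum of (\ref{eqn:cost}) has expectation at most $C|S|/(\eta^2\delta)$. The remainder $F-U_v$ is bounded by $2\min(|S|,\delta)$ and vanishes outside an interval of length $|S|+2\delta$. By (a),
\[E\sup_FQ(F-U_v)\le\frac{C|S|\delta^2}{\zeta^2\Lambda}=\frac{C|S|}{\eta^2\delta}\Big(\frac\delta\Lambda\Big)^2\le\frac{C|S|}{\eta^2\delta}.\]
Finally, $Q(F)$ is at most twice the sum of (\ref{eqn:cost}) and $Q(F-U_v)$. $\Box$

We turn to the estimator. Its starting point is that, once a curve is known to within $\sigma$, a new observation can be converted into an unbiased one with variance of order $\sigma^{2-\gamma}$. Correcting a pilot estimate with the observations near the boundary is an idea from support estimation; see \cite{kt93}, \cite{gayraud97} and \cite{reiss17}.

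\begin{lem}\label{lem:T}
For $0<\sigma\le1/2$ there is a function $T_\sigma$ such that, for all $|u|\le1/2$,
\[ET_\sigma(u+\epsilon)=u,\qquad ET_\sigma(u+\epsilon)^2\le C\sigma^{2-\gamma}(1+u^2/\sigma^2).\]
\end{lem}
\textit{Proof.} On $(0,1]$ let $k(x)=\varphi(1-x)$ and $j(x)=x^{1-\gamma}$, and write $(k*j)(x)=\int_0^xk(y)j(x-y)dy$. The substitution $y=xy'$ shows that $J=k*j$ is smooth on $[0,1]$, with $J(0)=0$ and $J'(0)>0$. Let $r$ be the continuous solution of the Volterra equation of the second kind
\[J'(0)r+J''*r=-J''/J'(0),\]
and put $R=j/J'(0)+j*r$. Then $|R(x)|\le Cx^{1-\gamma}$, and differentiating twice shows that $(k*R)(x)=x$.

Let $R_\sigma=R*1_{[0,2\sigma]}/(2\sigma)$ on $[0,1]$, and zero elsewhere. Then $|R_\sigma|\le C\sigma^{1-\gamma}$. For $T_+(y)=R_\sigma(y-1+\sigma)$ we obtain
\begin{gather*}
ET_+(u+\epsilon)=\frac1{2\sigma}\int_{-\sigma}^\sigma(u+y)_+\,dy,\\
ET_+(u+\epsilon)^2\le C\sigma^{2-2\gamma}(\sigma+|u|)^\gamma.
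\end{gather*}
Since $\varphi$ is even, $T_\sigma(y)=T_+(y)-T_+(-y)$ has both properties. $\Box$

We split the indices $1,\ldots,n$ into batches. The first has size $\lfloor n/4\rfloor$ and gives initial estimates $g_{dl}$ of the curves. Divide $[0,1]$ into $\lceil1/\delta\rceil$ equal intervals. On each, let $g_{dl}$ be a polynomial of degree at most $\lceil\alpha\rceil-1$ that minimizes the largest absolute residual. The following bound is of a known type \citep{jirak14}.

\begin{lem}\label{lem:pilot}
On each of these intervals, for $0<x\le1$,
\[P\{\sup|g_{dl}-X_{dl}|>C(\eta+x)\}\le C\exp\{-c(x/\eta)^\gamma\}.\]
\end{lem}
\textit{Proof.} Let $q=\lceil\alpha\rceil-1$, and let $G$ be $g_{dl}$ minus a Taylor polynomial of $X_{dl}$ of degree $q$. Minimality gives $|\epsilon_{dli}-G(t_i)|\le1+C\eta$ at all time points of the interval. Split the interval into $4q^2+1$ equal pieces. Except with the stated probability, each piece contains an error above $1-x$ and an error below $-1+x$. It then contains a point where $G\ge-x-C\eta$ and a point where $G\le x+C\eta$. By Markov's inequality for polynomials, $G$ oscillates by at most $\frac12\sup|G|$ on each piece. Hence $\sup|G|\le2(x+C\eta)$. $\Box$

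There will be $O(\log n)$ further batches, each of size at least $c\sqrt n$. For a batch of size $N$, divide $[0,1]$ into bins of width $\ell=1/\lceil\sqrt N\rceil$, with counts $N_j$. Let $\Omega$ be the event that $N_j\ge\frac12N\ell\min f$ for all these batches and bins, and that $\sup|g_{dl}-X_{dl}|\le\eta^{3/4}$ for all $d,l$. Lemma \ref{lem:pilot} and Chernoff's bound give $P(\Omega^c)\le C\exp(-n^c)$. We write $E_\Omega Z=E(Z1_\Omega)$. Quantities that are undefined outside $\Omega$ are set to zero.

For a given $d$, we call functions $\tilde X_{dl}$ computed from earlier batches \emph{$\sigma$-pilots} if, for all $l$ and $t$,
\[|\tilde X_{dl}(t)-X_{dl}(t)|\le1/2\ \text{ on }\Omega,\qquad E_\Omega(\tilde X_{dl}(t)-X_{dl}(t))^2\le\sigma^2.\]
By Lemma \ref{lem:pilot}, the $g_{dl}$ are $C_0\eta$-pilots for a constant $C_0$. From $\sigma$-pilots and a fresh batch, we estimate $\int\phi X_{dl}$ by
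\[\hat\mu_{dl}(\phi)=\int\phi\tilde X_{dl}+\sum_j\frac\ell{N_j}\sum_{t_i\in\text{bin }j}\phi(t_i)\,T_\sigma\big(Y_{dli}-\tilde X_{dl}(t_i)\big).\]

\begin{lem}\label{lem:batch}
Let $\sigma\le4C_0\eta$. Suppose the functions $\phi_l$ depend only on earlier batches, and $|\phi_l|\le\Phi_l$ on $\Omega$ with $\Phi_l$ nonrandom. Then
\[E_\Omega\bigg[\sum_{l=1}^m\Big\{\hat\mu_{dl}(\phi_l)-\int\phi_lX_{dl}\Big\}\bigg]^2\le\frac{C\sigma^{2-\gamma}}N\sum_{l=1}^m\int\Phi_l^2.\]
\end{lem}
\textit{Proof.} Condition on the earlier batches and on all bin memberships; these determine $\Omega$. The time points of the batch remain independent, each with density $(1+O(\ell))/\ell$ on its bin. Put $r_l=X_{dl}-\tilde X_{dl}$. By Lemma \ref{lem:T}, given $t_i=t$, the sum $\sum_l\phi_l(t)T_\sigma(r_l(t)+\epsilon_{dli})$ has mean $\sum_l\phi_l(t)r_l(t)$ and second moment at most
\[W(t)=\sum_l\phi_l(t)^2\big\{C\sigma^{2-\gamma}+(C\sigma^{-\gamma}+m)r_l(t)^2\big\}.\]
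The conditional variance is therefore at most $CN^{-1}\int W$. The squared conditional bias is at most $C\ell^2\int(\sum_l\phi_lr_l)^2\le CN^{-1}\int W$. Now use $m\le\eta^{-\gamma}\le C\sigma^{-\gamma}$ and $E_\Omega r_l(t)^2\le\sigma^2$. $\Box$

For $d\ge2$ we always use the pilots $g_{dl}$. Only the pilots for the state will be improved. We use the equation in weak form, as in \cite{brunel14}. For a Lipschitz function $\phi$ vanishing at $0$ and $1$, and an $\mathbb R^p$-valued function $\mathbf P$, put
\[\hat D_l(\phi,\mathbf P)=\hat\mu_{1l}(\phi')+\sum_{d=1}^p\hat\mu_{dl}(\phi P_d).\]
If each $\hat\mu_{dl}$ is replaced by the integral that it estimates, this becomes $\int\phi(\mathbf P-\bb)^T\bX_l$, by (\ref{eqn:ode}).

\begin{lem}\label{lem:beta}
Suppose we have $\sigma$-pilots for the state, with $\sigma\le4C_0\eta$, and a fresh batch of size $N$. For $h\to0$ there is an estimator with values in $[-L,L]^p$ such that, for all $t\in[0,1]$,
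\[E_\Omega|\hat\bb(t)-\bb(t)|^2\le C\Big(h^{2s}+\frac{\sigma^{2-\gamma}}{mNh^3}+\frac{\eta^{2-\gamma}}{mNh}\Big).\]
\end{lem}
\textit{Proof.} We treat $t\le1/2$; otherwise reverse time. Let $q=\lceil s\rceil-1$. Choose smooth $\phi_0,\ldots,\phi_q$, compactly supported in $(0,1)$, with $\int\phi_j(x)x^rdx=1\{j=r\}$ for $0\le r\le q$. For $\vartheta=(\vartheta_0,\ldots,\vartheta_q)\in[-L,L]^{p(q+1)}$ let $\mathbf P_\vartheta(u)=\sum_r\vartheta_r((u-t)/h)^r$. With $\mathbf g_l=(g_{1l},\ldots,g_{pl})^T$, define
\[\hat\Xi_j(\vartheta)=\frac1{mh}\sum_l\mathbf g_l(t)\,\hat D_l\Big(\phi_j\Big(\frac{\cdot-t}h\Big),\mathbf P_\vartheta\Big),\qquad0\le j\le q.\]
Let $\hat\vartheta$ be the minimizer of $|\hat\Xi|$ of smallest norm, and put $\hat\bb(t)=\hat\vartheta_0$.

The version of $\hat\Xi_j$ with exact integrals is
\[\Xi_j(\vartheta)=\int_0^1\phi_j(x)\Big\{\frac1m\sum_l\mathbf g_l(t)\bX_l(t+hx)^T\Big\}(\mathbf P_\vartheta-\bb)(t+hx)\,dx.\]
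On $\Omega$ the matrix in braces is $\Gamma(t)+o(1)$ uniformly. Let $\vartheta^*$ give the Taylor polynomial of $\bb$ at $t$. Then $|\Xi(\vartheta^*)|\le Ch^s$ and $|\Xi(\vartheta)-\Xi(\vartheta^*)|\ge c|\vartheta-\vartheta^*|$. Hence
\[|\hat\vartheta-\vartheta^*|\le C\big(h^s+\sup_\vartheta|\hat\Xi(\vartheta)-\Xi(\vartheta)|\big).\]
The difference $\hat\Xi-\Xi$ is affine in $\vartheta$. Apply Lemma \ref{lem:batch} to each of its finitely many coefficients. The test functions are supported in $[t,t+h]$, and are bounded by $C/(mh^2)$ for $d=1$ and by $C/(mh)$ for $d\ge2$. $\Box$

To benefit from Lemma \ref{lem:beta} we need better pilots for the state than the $g_{1l}$. We obtain them from the equation itself. Put $a=\min(\alpha,1)$ and
\begin{gather*}
\sigma_*=\max(h_1^{s+1},\zeta),\qquad\Delta=\frac1{n\sigma_*^\gamma}=\min(mh_1,\Lambda),\\
b=\min\big(\sigma_*^{1/(s+1)},\Delta/2\big).
\end{gather*}
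Then $\Delta\to0$, so $\sigma_*\ge n^{-1/\gamma}$. Under (v),
\begin{equation}\label{eqn:tuning}
\Delta\le mb,\qquad\eta^{2-\gamma}\Delta/n\le\sigma_*^2,\qquad b^a\ge c\eta^{2/3},\qquad\Delta b^a\le Cb.
\end{equation}
The first inequality follows from $m\ge2$ and $h_1\le\sigma_*^{1/(s+1)}$, and the second from (\ref{eqn:scales}). For the third, if $b=\sigma_*^{1/(s+1)}$ then $b\ge n^{-1/(3\gamma)}$, while $\eta\le n^{-a/(2\gamma)}$. Otherwise $\sigma_*=\zeta$ and $2b=\Lambda\ge\delta^{1/3}$.

The fourth inequality is clear if $\alpha\ge1$, if $m$ is bounded, or if $b=\Delta/2$. In the remaining case $\gamma=1$, $\alpha<1$ and $b\ge\zeta^{1/3}$, so
\begin{equation}\label{eqn:slack}
b^{1-\alpha}\ge\delta^{(1-\alpha)(\alpha+2/3)/3}\ge\delta^{1/4},\qquad\Delta\le\delta^{1/3}.
\end{equation}

\begin{lem}\label{lem:refine}
Assume (v). Suppose we have $\sigma$-pilots for the state, with $\sigma_*\le\sigma\le4C_0\eta$. From two fresh batches of size $N$ one can construct $\tilde\sigma$-pilots for the state with $\tilde\sigma^2=C(n/N)\sigma\sigma_*$.
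\end{lem}
\textit{Proof.} Compute $\hat\bb$ from the first batch by Lemma \ref{lem:beta}, with bandwidth $b$. Again take $t\le1/2$. For $u\in[t,t+\Delta]$ define
\[G(u)=1-\frac{u-t}\Delta,\qquad G_b(u)=G(u)\min\Big(1,\frac{u-t}b\Big),\]
and let both vanish elsewhere. On the same interval put
\[\mathbf Z_k(u)=\frac1b\int_u^{u+b}\mathbf g_k,\qquad w_{lk}=\mathbf Z_k^T\Big(\sum_{j=1}^m\mathbf Z_j\mathbf Z_j^T\Big)^{-1}\mathbf Z_l.\]
On $\Omega$, (\ref{eqn:tuning}) gives $|\mathbf Z_k-\bX_k|\le Cb^a$ and $|\mathbf Z_k'|\le Cb^{a-1}$. Also $\sum_kw_{lk}\mathbf Z_k=\mathbf Z_l$. By (iii),
\begin{equation}\label{eqn:weights}
|w_{lk}|\le\frac Cm,\qquad|w_{lk}'|\le\frac{Cb^{a-1}}m,\qquad\Big|\sum_kw_{lk}\bX_k-\bX_l\Big|\le Cb^a.
\end{equation}
From the second batch form
\[\hat X_{1l}(t)=\hat\mu_{1l}\big(\Delta^{-1}1_{[t,t+\Delta]}\big)-\sum_{d=1}^p\hat\mu_{dl}(G\hat\beta_d)+\sum_{k=1}^m\hat D_k(G_bw_{lk},\hat\bb).\]
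The last sum uses all the experiments to cancel most of the error in $\hat\bb$, in the manner of a doubly robust estimator.

Since $\Delta^{-1}\int_t^{t+\Delta}X_{1l}=X_{1l}(t)+\int G\bb^T\bX_l$, the version with exact integrals equals
\begin{equation}\label{eqn:exact}
X_{1l}(t)+\int(\hat\bb-\bb)^T\Big(G_b\sum_kw_{lk}\bX_k-G\bX_l\Big).
\end{equation}
By (\ref{eqn:weights}), the second factor is bounded by $C(1_{[t,t+b]}+b^a1_{[t,t+\Delta]})$, whose integral is at most $Cb$. By Minkowski's inequality, Lemma \ref{lem:beta} and $b\le\Delta\le mb$, the integral in (\ref{eqn:exact}) has mean square on $\Omega$ at most
\begin{equation}\label{eqn:refine}
C\Big(\sigma_*^2+\frac{\sigma^{2-\gamma}}{N\Delta}+\frac{\eta^{2-\gamma}\Delta}N\Big).
\end{equation}

Lemma \ref{lem:batch} bounds the mean square difference between $\hat X_{1l}(t)$ and (\ref{eqn:exact}) by the same quantity. Indeed, the sum of integrated squared envelopes is $1/\Delta$ for the first term of $\hat X_{1l}(t)$, and at most $C\Delta$ for the terms containing $\hat\bb$. For the functions $(G_bw_{lk})'$ it is at most $Cm^{-1}(b^{-1}+\Delta b^{2a-2})\le C/(mb)\le C/\Delta$.

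Now $\sigma^{2-\gamma}/\Delta=n\sigma^{2-\gamma}\sigma_*^\gamma\le n\sigma\sigma_*$. With (\ref{eqn:tuning}), this shows that (\ref{eqn:refine}) is at most $C(n/N)\sigma\sigma_*$. Finally, project $\hat X_{1l}(t)$ onto $[g_{1l}(t)-1/4,\,g_{1l}(t)+1/4]$. On $\Omega$ this does not increase the error and makes it at most $1/2$. $\Box$

The lemmas combine to give the main result.

\begin{thm}\label{thm:main}
Under (i)--(iv), with the bandwidths (\ref{eqn:bandwidths}),
\[\cR\ge c\,(h_1^{2s}+h_2^{2s}+h_3^{2s}).\]
If (v) also holds, then $\cR\le C(h_1^{2s}+h_2^{2s}+h_3^{2s})$.
\end{thm}
\textit{Proof.} Let $h=\max(h_1,h_2,h_3)$. Since $m\le n$ and $s\ge2$, we have $h\ge h_1\ge n^{-1/2}$.

\textit{Lower bound.} Condition on a regular design and use the submodel (\ref{eqn:submodel}). The observations with $d\ge3$ carry no information. Since $\beta_2(t_0)=1+c_0h^s\theta$, it suffices to bound the risk for $\theta$ away from zero, for estimators with values in $[-1,1]$.

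If $h=h_1$, take $\xi_l=0$ and compare $\theta=0$ with $\theta=1$. The covariates agree. Since $\int B=0$, the states differ only on an interval of length $h$, and by at most $Cc_0h^{s+1}$. By Lemma \ref{lem:errors} the squared Hellinger distance is at most $Cmnh(c_0h^{s+1})^\gamma=Cc_0^\gamma$. Le Cam's two-point bound applies for small $c_0$.

In the other two cases, draw $\theta$ and all entries of the $\xi_l$ independently from $\pi$. Add to each observation with $d\le2$ a further independent variable $\omega\xi'_{dli}$, where $\xi'_{dli}$ has density $\pi$. By Lemma \ref{lem:errors} this changes the joint law of $\theta$ and the data by at most $C(mn\omega^\gamma)^{1/2}=o(1)$ in total variation. So it changes the Bayes risk by $o(1)$.

The modified model has the form of Lemma \ref{lem:vt}, with $A=(A_0,\omega I)$ and $A_0$ block diagonal over the experiments. For diagonal $D_0$ with positive entries,
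\[F^T(A_0A_0^T+D_0)^{-1}F=\min_v\{|v|^2+|D_0^{-1/2}(F-A_0v)|^2\}.\]
Taking $D_0=D+\omega^2I$, we find that the Bayes risk is at least
\[\frac c{1+m\,EQ(F)},\qquad F(t)=\int_0^tB\,(1+V_{\xi_1}),\]
with $Q(\cdot)$ as in (\ref{eqn:Q}). The function $F$ is independent of the errors. It remains to show $m\,EQ(F)\le C$. Let $S=[t_0-h/2,t_0+h/2]$.

If $h=h_2$, then $|F'|\le Ch^s1_S$, and Lemma \ref{lem:Q}(b) gives $m\,EQ(F)\le Cmh^{2s+1}/(\eta^2\delta)=C$.

If $h=h_3$, let $S'$ be the interval of length $\Lambda$ immediately to the right of $S$. Let $K$ be zero before $S'$, one after it, and linear on it. Then
\[F=F1_S+F(1)(1-K)1_{S'}+F(1)K,\qquad|F|\le Ch^{s+1}.\]
Apply Lemma \ref{lem:Q}(a) to the first two terms and (b) to the third. By (\ref{eqn:scales}),
\[EQ(F)\le C\,\frac{h^{2s+3}+\Lambda EF(1)^2}{\zeta^2\Lambda}.\]
Because $\int B=0$, the variable $F(1)=\int BV_{\xi_1}$ is a sum of independent centered contributions from the cells. So $EF(1)^2\le C\eta^2\delta\int B^2$, and $\Lambda EF(1)^2\le C\zeta^2h^{2s+1}$. Moreover $\Lambda\ge\zeta$ and $1/m\ge\eta^\gamma\ge\zeta^\gamma$. Thus $h^{2s+3}=\zeta^2\Lambda/m\ge\zeta^{3+\gamma}$, which gives $h\ge\zeta$. It follows that $m\,EQ(F)\le Cmh^{2s+3}/(\zeta^2\Lambda)=C$.

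\textit{Upper bound.} Put $\sigma_k=C_14^k\sigma_*$, with $C_1\ge1$ to be chosen. Let $k_0$ be the smallest $k\ge0$ with $\sigma_k\ge C_0\eta$. The $g_{1l}$ are $\sigma_{k_0}$-pilots. For $k=k_0,\ldots,1$ in turn, apply Lemma \ref{lem:refine} with two batches of size $\lfloor n2^{-k-2}\rfloor$. In these rounds $\sigma_k\le4C_0\eta$. The batches use at most $n/2$ indices in total. Each has size at least $c\sqrt n$, because $\sigma_*\ge1/n$ gives $4^{k_0}\le Cn$.

Round $k$ turns $\sigma_k$-pilots into pilots with mean squared error at most
\[C2^k\sigma_k\sigma_*=CC_18^k\sigma_*^2,\]
where $C$ does not depend on $C_1$. This is at most $\sigma_{k-1}^2$ once $C_1\ge16C$. We end with $\sigma$-pilots for $\sigma=\min(C_1\sigma_*,C_0\eta)$, also when $k_0=0$.

Apply Lemma \ref{lem:beta} to a last batch of size $\lfloor n/4\rfloor$. By (\ref{eqn:bandwidths}),
\[\frac{\sigma_*^{2-\gamma}}{mn}=\max(h_1,h_3)^{2s+3},\qquad\frac{\eta^{2-\gamma}}{mn}=h_2^{2s+1},\]
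so the risk on $\Omega$ is at most $Ch^{2s}$. The estimator is bounded, and $\Omega^c$ contributes at most $C\exp(-n^c)$. $\Box$

To isolate the effect of noise in the covariates, let $\cR^0$ be the minimax risk over the same $\Theta$ when $\epsilon_{dli}=0$ for $d\ge2$. The observation times and the errors in the state are unchanged. Define
\[\alpha^*=\frac{(2-\gamma)s-\gamma}{2+\gamma},\qquad m^*=n^{\frac{\alpha-\alpha^*}{(s+1)(\alpha\gamma+1)}}.\]

\begin{thm}\label{thm:cost}
Under (i)--(v),
\[ch_1^{2s}\le\cR^0\le C\{h_1^{2s}+n^{-c}(h_2^{2s}+h_3^{2s})\}.\]
The ratio $\cR/\cR^0$ stays bounded as $n\to\infty$ if and only if $m=O(m^*)$. For fixed $m$, it stays bounded if and only if $\alpha\ge\alpha^*$.
\end{thm}
\textit{Proof.} The two-point argument with bandwidth $h_1$ leaves the covariates unchanged, so it gives the lower bound for $\cR^0$.

For the upper bound, fit $g_{dl}$, $d\ge2$, on intervals of length of order $n^{-c_1}\delta$, with $c_1>0$ small. Except with probability $C\exp(-n^c)$, every piece in the proof of Lemma \ref{lem:pilot} contains a time point. That proof then gives $\sup|g_{dl}-X_{dl}|\le Cn^{-c_1\alpha}\eta$. Include this event in $\Omega$, and use the identity map in place of $T_\sigma$ for $d\ge2$.

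In the proof of Lemma \ref{lem:batch} only the term $mr_l^2$ remains for these $d$. So the factor $\eta^{2-\gamma}$ is replaced throughout by $\varrho^{2+\gamma}\eta^{2-\gamma}$, where $\varrho^{2+\gamma}=n^{-2c_1\alpha}$. Redefine $\sigma_*=\max(h_1^{s+1},\varrho\zeta)$, which gives $\Delta=\min(mh_1,\varrho^{-\gamma}\Lambda)$. For small $c_1$ we still have $\Delta\to0$. The inequalities (\ref{eqn:tuning}) also persist, the second with the new factor and the fourth because (\ref{eqn:slack}) has a power of $n$ to spare. The proof of Theorem \ref{thm:main} now applies with $h_2^{2s+1}$ multiplied by $\varrho^{2+\gamma}$ and $h_3^{2s+3}$ multiplied by $\varrho^{2-\gamma}$.

By Theorem \ref{thm:main}, the ratio is therefore bounded exactly when $\max(h_2,h_3)=O(h_1)$. Direct calculation gives $m^*=\Lambda\zeta^{-1/(s+1)}$ and
\[\Big(\frac{h_3}{h_1}\Big)^{2s+3}=\Big(\frac\zeta{h_1^{s+1}}\Big)^{2-\gamma},\qquad\frac\zeta{h_1^{s+1}}=\Big(\frac m{m^*}\Big)^{\frac{s+1}{\gamma(s+1)+1}}.\]
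Thus $h_3=O(h_1)$ if and only if $m=O(m^*)$. In that case $\Lambda=1/(n\zeta^\gamma)\ge cmh_1$, so $h_2^{2s+1}=h_3^{2s+3}/\Lambda^2\le Ch_1^{2s+1}$ as well. $\Box$

\begin{rmk}
The smoothness assumed by \cite{lian09} corresponds to $s=\alpha=3$, with $m$ fixed. Then $\alpha^*\le2/3$, so $\cR\asymp n^{-6/(4\gamma+1)}$. Theorem 1 of that version, with bandwidth $n^{-1/4}$, states a conditional mean squared error of order $1/n$ at a fixed parameter. Among the error distributions in (i), some estimator achieves this order uniformly over $\Theta$ if and only if $\gamma\le5/4$. For uniform errors it can be improved to $n^{-6/5}$ and no further. For Gaussian errors the squared Hellinger distance is $O(u^2)$, and the same two-point argument gives $\cR\ge cn^{-2/3}$. So the order $1/n$ cannot hold uniformly in the Gaussian case.
\end{rmk}

\begin{rmk}
For uniform errors, $\alpha^*=(s-1)/3$. With $s=3$, $\alpha=1/2$ and $m$ fixed, noise in the covariates raises the risk from $n^{-6/5}$ or more to exactly the order $n^{-8/7}$, the second term of (\ref{eqn:uniform}), and $\cR/\cR^0$ grows like at least a power of $n$. With $s=\alpha=3$, the risk is $(mn)^{-6/5}$ for $m\le n^{7/48}$, with or without that noise. For $n^{7/48}\le m\le n^{3/4}$ it is $(mn^{23/12})^{-2/3}$. Thus even three times differentiable covariates are costly to observe with error once there are enough experiments.
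\end{rmk}

\section{Conclusion}

Under assumptions (i)--(v) we found the minimax rate for a time-varying coefficient in (\ref{eqn:ode}), jointly in the numbers of experiments and time points, and determined when noise in the covariates changes it. The estimator attaining the rate alternates between the coefficients and the state, because with these errors a better estimate of the state lowers the effective noise of later observations. When $\gamma>1$, $\alpha<1$ and $m\to\infty$, we have proved only the lower bound. Other open questions are the rate for $m$ beyond the range (iv), unbounded error densities, and adaptation to unknown smoothness or an unknown error distribution.

\end{document}
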